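# Trust–Region Interior–Point SQP Algorithms with Linear Solves of Fixed Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinkenschloss and Vicente proved that inexact trust–region interior–point (TRIP) SQP algorithms drive the KKT residual to zero along a subsequence. In their theorem only the controls have bounds, the state Jacobian is uniformly invertible, and the residuals of the linear solves vanish with the constraint violation. We modify the merit function, its model, the penalty update, and the tangential radius. It then suffices to reduce the residuals of two linear systems per iteration by any fixed factor less than one. The tangential component need not be close to the null space of the Jacobian. All variables may have bounds, and a uniform linear independence constraint qualification replaces the invertibility of the state Jacobian.

For Lipschitz continuous first derivatives and under the usual boundedness assumptions, the penalty parameter stays bounded and the whole sequence of KKT residuals tends to zero. Suppose also that the tangential components are at most of the order of the KKT residual, which can always be enforced. Then only $\mathcal O(\epsilon^{-2})$ iterations have a residual above $\epsilon$, and for analytic data the iterates converge whenever they have a limit point. Strict complementarity is not assumed.

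**Keywords.** nonlinear programming, trust–region methods, affine scaling, inexact linear solvers, state constraints, complexity, Łojasiewicz inequality

**AMS subject classification.** 49M37, 90C30, 90C55

## 1. Introduction

We consider the problem
$$
\text{minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\mathcal B=\{x:\ a\le x\le b\}, \tag{1.1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $-\infty\le a_i<b_i\le+\infty$. In optimal control, $x=(y,u)$ consists of states $y\in\mathbb R^m$ and controls $u$, and the Jacobian of $C$ is $J=(C_y\ \ C_u)$.

Heinkenschloss and Vicente [17], building on [9], [10], treat the case in which $y$ has no bounds and $C_y^{-1}$ is uniformly bounded. They ask the residuals $\bar e_k$ and $\hat e_k$ of the tangential and the adjoint solves to satisfy
$$
\|\bar e_k\|=\mathcal O(\min\{\delta_k,\|C_k\|\}),\qquad \|\hat e_k\|=\mathcal O(\|C_k\|), \tag{1.2}
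$$
where $\delta_k$ is the trust radius. Their main result [17, Theorem 5.1] is
$$
\liminf_{k\to\infty}\big(\|D_kW_k^T\nabla f_k\|+\|C_k\|\big)=0. \tag{1.3}
$$
Here $W_k^T\nabla f_k$ is the reduced gradient and $D_k$ is the scaling of Coleman and Li [5]. At a feasible point, (1.2) demands exact solves, however far the point is from a solution. Oversolving and the invertibility of $C_y$ are both listed as open issues in [17, Section 10].

We address both issues and strengthen (1.3). In place of (1.2), it is enough that
$$
\|\text{final residual}\|\le\omega\,\|\text{initial residual}\| \tag{1.4}
$$
for one linearized state equation and one warm–started adjoint equation per iteration. The factor $\omega<1$ is arbitrary. No tangential solve is required, and the algorithm uses no problem constants. Bounds on the states and singular matrices $C_y$ are allowed, provided that the linear independence constraint qualification (LICQ) holds uniformly at the iterates and trial points. Under the smoothness and boundedness assumptions of Section 3 we prove the following.

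1. The penalty parameter is eventually constant. The KKT residuals tend to zero and are square summable over the accepted steps (Theorem 4.1).
2. Under an enforceable bound on the tangential component, a residual below $\epsilon$ is reached in $\mathcal O(\epsilon^{-2})$ iterations. This can be done with $\mathcal O(\epsilon^{-2})$ Jacobian–vector products, *including those inside the linear solvers* (Corollary 6.1).
3. Under the same bound and for analytic data, the iterates and multipliers converge if the iterates have a limit point (Theorem 5.1).

These results concern a modification of the algorithms in [17]. The main change is that the squared adjoint residual is added to the merit function, so this residual must be evaluated at each trial point. Example 6.1 shows that the unmodified algorithms can fail under (1.4) for every $\omega>0$.

Later trust–region SQP methods relax (1.2); see Heinkenschloss and Vicente [18], Heinkenschloss and Ridzal [16], Ziems and Ulbrich [24], and, for control constraints, Ziems [23]. Their tolerances still shrink with the radius or with a measure of optimality, and the theorems in [16], [18] are of the type (1.3). The inexact line–search methods in [3], [6], [8], of which the last two admit inequalities, run the inner solver until tests on a model of the merit function are met.

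For equality constraints, complexity bounds for SQP methods appear in [7], [21], [22]. In particular, Smee and Roosta [22] reach stationarity $\epsilon$ and feasibility $\epsilon'$ with inexact steps in $\mathcal O(\max\{\epsilon^{-2},1/\epsilon'\})$ outer iterations. Corollary 6.1 counts the inner work as well and allows bounds. With a final feasibility phase, and with the assumptions extended to a neighborhood of the iterates, it gives $\mathcal O(\epsilon^{-2}+\log(1/\epsilon'))$. The exponent two is optimal for dimension–free first–order methods even without constraints [4].

Several of our ingredients are known. Penalizing a dual residual goes back to Di Pillo and Grippo [11]. In the control setting, our merit function has the form of the doubly augmented Lagrangian used for one–shot optimization by Hamdi and Griewank [15]. One–shot methods and single–loop bilevel methods [19] also perform a bounded amount of inner work per iteration, and the latter attain the order $\epsilon^{-2}$. Their analyses select weights or step sizes from contraction factors and derivative bounds. Multiplier estimates weighted by the distance to the constraints are used in [13], [14]. Our penalty update adapts that of El–Alem [12], and Section 5 follows the pattern of [1], [2]. To our knowledge, the convergence of a trust–region SQP method under (1.4), with arbitrary $\omega<1$ and no knowledge of problem constants, is new.

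Section 2 introduces the optimality measure. Section 3 states the algorithms and the assumptions. Global convergence is proved in Section 4 and convergence of the iterates in Section 5. Section 6 shows how to compute steps and multipliers, and Section 7 concludes.

A subscript $k$ denotes evaluation at $(x_k,\lambda_k)$. Norms are $\ell_2$ norms unless marked otherwise.

## 2. First–order necessary optimality conditions

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$, and write $\nabla\ell$ for its gradient with respect to $x$. For $x\in\mathcal B$ and $g\in\mathbb R^n$, define nonnegative diagonal matrices by
$$
D(x,g)_{ii}^2=\begin{cases}\min\{1,x_i-a_i\}&\text{if } g_i\ge0,\\ \min\{1,b_i-x_i\}&\text{if } g_i<0,\end{cases}
\qquad S(x)_{ii}=\min\{1,\,x_i-a_i,\,b_i-x_i\}.
$$
The first is the Coleman–Li scaling, capped at one. Set $\chi(x,g)=\|D(x,g)g\|$. This function is continuous. The $i$th component of $D(x,g)g$ is a continuous piecewise linear function of $g_i$ with slopes in $[0,1]$, and $S\le D^2\le I$. Hence
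$$
|\chi(x,g)-\chi(x,g')|\le\|g-g'\|,\qquad \|S(x)g\|\le\|S(x)^{1/2}g\|\le\chi(x,g). \tag{2.1}
$$
A pair $(x,\lambda)$ with $x\in\mathcal B$ satisfies the KKT conditions of (1.1) if and only if the *KKT residual*
$$
\pi(x,\lambda)=\chi\big(x,\nabla\ell(x,\lambda)\big)+\|C(x)\|
$$
vanishes.

The linear systems are defined by a matrix function $Y(x)\in\mathbb R^{n\times m}$. We put
$$
R=SY,\qquad A=JR,\qquad Z(x,\lambda)=R(x)^T\nabla\ell(x,\lambda)=A(x)^T\lambda+R(x)^T\nabla f(x).
$$
We call $A\mu=-C$ the *linearized state equation* and $Z=0$ the *adjoint equation*. By (2.1),
$$
\|Z(x,\lambda)\|\le\|Y(x)\|\,\pi(x,\lambda). \tag{2.2}
$$
Two choices of $Y$ are of interest.

**Choice I.** If $y$ has no bounds, take $Y=(I_m\ \ 0)^T$. Then $A=C_y$ and $Z=\nabla_y\ell$, which gives the linear systems of [17]. The reduced gradient is
$$
W^T\nabla f=\nabla_u\ell-C_u^TC_y^{-T}Z. \tag{2.3}
$$
Suppose that $u$, $C_u$, and $C_y^{-1}$ are bounded, as in [17]. Then the cap changes the scaling by a bounded factor. By (2.1)–(2.3), the quantity in (1.3) is at most a constant times $\pi_k$.

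**Choice II.** For arbitrary bounds, take $Y=J^T$, so that $A=JSJ^T$. Since $v^TAv=\|S^{1/2}J^Tv\|^2$, the matrix $A(x)$ is singular exactly when $J(x)^Tv$ is supported on the active bounds for some $v\ne0$. This is the failure of LICQ at $x$. Thus $A^{-1}$ is bounded on every compact subset of $\mathcal B$ on which LICQ holds, whether or not $C_y$ is invertible.

## 3. Inexact TRIP SQP algorithms

### 3.1. Conditions on the inexactness

At a pair $(x_k,\lambda_k)$ with $a<x_k<b$, let
$$
c_k=\|C_k\|,\qquad z_k=\|Z_k\|,\qquad w_k=c_k+z_k,\qquad \delta_k^{\mathsf t}=\frac{\delta_k^2}{\max\{\delta_k,c_k\}}.
$$
The tangential radius $\delta_k^{\mathsf t}$ equals $\delta_k$ unless $\delta_k<c_k$.

An iteration uses a Hessian approximation $H_k$ and an approximate gradient $g_k$, and we write $\chi_k=\chi(x_k,g_k)$. It produces a step $s_k=s_k^{\mathsf n}+s_k^{\mathsf t}$ and a trial multiplier $\lambda_k^+=\lambda_k+\Delta\lambda_k$. In the following conditions, $\kappa\ge1$ and $\omega\in[0,1)$ are arbitrary constants which the algorithm need not know.

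**IA.1** The quasi–normal component is $s_k^{\mathsf n}=R_k\mu_k$ with $\|\mu_k\|\le\delta_k$. The residual $r_k=C_k+A_k\mu_k$ satisfies
$$N_k:=c_k^2-\|r_k\|^2\ge\kappa^{-1}c_k\min\{c_k,\delta_k\}.$$

**IA.2** $\|g_k-\nabla\ell_k\|\le\kappa w_k+\min\{\chi_k/2,\ \kappa\delta_k^{\mathsf t}\}$.

**IA.3** We have $a<x_k+s_k<b$ and
$$T_k:=-g_k^Ts_k^{\mathsf t}-\tfrac12(s_k^{\mathsf t})^TH_ks_k^{\mathsf t}\ge\kappa^{-1}\chi_k\min\{\chi_k,\delta_k^{\mathsf t}\}.$$
The length $\tau_k$ of $s_k^{\mathsf t}$, as measured by the trust–region constraint, satisfies $\kappa^{-1}\|s_k^{\mathsf t}\|\le\tau_k\le\delta_k^{\mathsf t}$. We set $\sigma_k=\max\{\|\mu_k\|,\tau_k\}$, so that $\sigma_k\le\delta_k$.

**IA.4** A number $\omega_k\in[0,1]$ is available such that
$$z_k^+:=\|Z(x_k+s_k,\lambda_k^+)\|\le\omega_kz_k+\kappa\sigma_k,$$
and $\omega_k\le\omega$ whenever $z_k>\kappa c_k$.

None of these conditions involves $J_ks_k^{\mathsf t}$. Some results also use a bound on the step:

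**IA.5** $\tau_k\le\kappa(\chi_k+w_k)$.

Section 6 shows that all five conditions can be met with solves of accuracy (1.4).

### 3.2. The algorithms and general assumptions

Fix any $\nu>0$. The merit function is
$$
M(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2+\nu\|Z(x,\lambda)\|^2 .
$$
The value $\nu=0$ would give the merit function of [17]. The actual and predicted decreases are
$$
ared_k(\rho)=M(x_k,\lambda_k;\rho)-M(x_k+s_k,\lambda_k^+;\rho),\qquad
pred_k(\rho)=T_k+\nu U_k+\rho N_k-h_k,
$$
where
$$
U_k=(1-\omega_k^2)z_k^2,\qquad
h_k=Z_k^T\mu_k+\tfrac12(s_k^{\mathsf n})^TH_ks_k^{\mathsf n}+\beta_k\Delta\lambda_k^Tr_k,\qquad
\beta_k=\frac{z_k}{z_k+\sigma_k},
$$
and $\beta_k=0$ if $z_k=0$. The multiplier changes partly to correct the old residual and partly to follow the step. The weight $\beta_k$ charges the first part to the penalty parameter and leaves the second to the ratio test.

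**ALGORITHM 3.1.**

1. Choose $x_0$ with $a<x_0<b$, and $\lambda_0$. Choose $\rho_{-1}\ge1$, $\bar\rho>0$, $\nu>0$, $\alpha_1,\eta_1\in(0,1)$, and $0<\delta_{min}\le\delta_0\le\delta_{max}$.
2. For $k=0,1,2,\dots$ do
   - **2.1** Compute $s_k^{\mathsf n}$ and $g_k$ satisfying IA.1 and IA.2. If $\chi_k+w_k=0$, stop.
   - **2.2** Compute $s_k^{\mathsf t}$ satisfying IA.3, and $\lambda_k^+$ and $\omega_k$ satisfying IA.4.
   - **2.3** Let $G_k=2h_k+2c_k^2-T_k-\nu U_k$. If $\rho_{k-1}N_k\ge G_k$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=G_k/N_k+\bar\rho$.
   - **2.4** If $ared_k(\rho_k)<\eta_1\,pred_k(\rho_k)$, reject the step: set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$ and $\delta_{k+1}=\alpha_1\sigma_k$.
   - **2.5** Otherwise accept it: set $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\lambda_k^+)$ and choose $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\delta_{max}]$.

We abbreviate $ared_k=ared_k(\rho_k)$ and $pred_k=pred_k(\rho_k)$. The set of accepted iterations is denoted by $\mathcal S$. Let $\Omega\subset\mathcal B$ contain the iterates and the segments $[x_k,x_k+s_k]$. We assume the following.

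**A.1** On $\Omega$, the function $f$ is bounded below and $C$, $\nabla f$, $J$, $Y$ are bounded. The functions $\nabla f$, $J$, $Y$ are Lipschitz continuous on the segments $[x_k,x_k+s_k]$, with a common constant.

**A.2** The matrices $A(x_k)$ and $A(x_k+s_k)$ have uniformly bounded inverses.

**A.3** The sequences $\{H_k\}$ and $\{\lambda_k^+\}$ are bounded.

For Choice I these follow from Assumptions A.1–A.4 of [17], where the set $\Omega$ is understood to contain the segments and the multiplier bound to cover the trial values. Section 6.3 shows how to guarantee that bound.

## 4. Global convergence

In this section A.1–A.3 and IA.1–IA.4 are in force. The letters $K$ and $\gamma$ denote positive constants whose values may change from line to line. They depend only on the constants in these hypotheses, the parameters of the algorithm, $\|\lambda_0\|$, and $f_0-\inf_\Omega f$. In particular, they do not depend on $k$ or $\rho_k$. Within proofs we often drop the index $k$.

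**LEMMA 4.1.** *The following estimates hold:*
$$
\|\mu_k\|\le Kc_k,\qquad \|s_k^{\mathsf n}\|+\|s_k^{\mathsf t}\|\le K\sigma_k,\qquad c_k\|s_k^{\mathsf t}\|\le K\sigma_k^2, \tag{4.1}
$$
$$
\|\Delta\lambda_k\|\le K(z_k+\sigma_k), \tag{4.2}
$$
$$
\gamma\pi_k\le\chi_k+w_k\le K\pi_k. \tag{4.3}
$$

*Proof.* Since $\|r\|\le c$ and $\mu=A^{-1}(r-C)$, we have $\|\mu\|\le Kc$. The second estimate follows from IA.3 and the boundedness of $R$.

Next, $N=-2C^TA\mu-\|A\mu\|^2\le Kc\sigma$, so IA.1 gives $\min\{c,\delta\}\le K\sigma$. If $c\le\delta$, then $c\tau\le K\sigma^2$. If $c>\delta$, then $c\tau\le c\,\delta^{\mathsf t}=\delta^2\le K\sigma^2$. This proves (4.1).

By A.1 and A.3, $Z(\cdot,\lambda)$ is Lipschitz continuous on $[x,x+s]$. Therefore
$$
\|Z(x+s,\lambda)\|\le z+K\sigma. \tag{4.4}
$$
Now (4.2) follows from A.2, IA.4, and $A(x+s)^T\Delta\lambda=Z(x+s,\lambda^+)-Z(x+s,\lambda)$.

Finally, (2.1) and IA.2 give $|\chi_k-\chi(x_k,\nabla\ell_k)|\le\kappa w_k+\chi_k/2$, and (2.2) gives $w_k\le K\pi_k$. Together these imply (4.3). ∎

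By (4.3), the algorithm stops exactly at KKT pairs. The remaining lemmas concern iterations at which it does not stop.

**LEMMA 4.2.** *Step 2.3 is well defined, and*
$$
pred_k\ge\gamma\big(w_k^2+\chi_k\min\{\chi_k,\delta_k^{\mathsf t}\}+\rho_kN_k\big)>0. \tag{4.5}
$$

*Proof.* If $c=0$, then $\mu=r=0$ and $h=N=0$. Hence $G\le0$ and $\rho$ is not changed. If $c>0$, then $N>0$. In both cases $\rho_k\ge\rho_{k-1}$ and $\rho_kN\ge G$. The last inequality is equivalent to
$$
pred\ge\tfrac12(T+\nu U+\rho_kN)+c^2 .
$$
By IA.4, either $z\le\kappa c$ or $U\ge(1-\omega^2)z^2$. Thus
$$
(1-\omega^2)z^2\le U+\kappa^2c^2. \tag{4.6}
$$
These two inequalities and IA.3 give (4.5). ∎

The tangential component may violate the linearized constraints to first order. The next lemma shows that this has only a second–order effect on the merit function.

**LEMMA 4.3.** *If step $k$ is rejected, then*
$$
pred_k\le K\rho_k\sigma_k^2. \tag{4.7}
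$$
*In particular $\sigma_k>0$, so the trust radius remains positive.*

*Proof.* Let $e=C(x+s)-r$. Since $Js^{\mathsf n}=A\mu$, we have $\|e-Js^{\mathsf t}\|\le K\sigma^2$. As $c$ and $\sigma$ are bounded, (4.1) yields
$$
\|e\|\le K\sigma,\qquad c\|e\|\le K\sigma^2. \tag{4.8}
$$
From the definitions,
$$
\begin{aligned}
pred-ared={}&\Big[T-Z^T\mu-\tfrac12(s^{\mathsf n})^THs^{\mathsf n}+\ell(x+s,\lambda)-\ell(x,\lambda)\Big]\\
&+\Big[(1-\beta)\Delta\lambda^Tr+\Delta\lambda^Te\Big]
+\nu\Big[(z^+)^2-\omega_k^2z^2\Big]+\rho_k\Big[2r^Te+\|e\|^2\Big].
\end{aligned} \tag{4.9}
$$
We bound the four brackets from above.

Because $\nabla\ell^Ts^{\mathsf n}=Z^T\mu$, the first is at most $(\nabla\ell-g)^Ts^{\mathsf t}+K\sigma^2$. By IA.2, this is at most $K(w+\min\{\chi_k,\delta^{\mathsf t}\})\sigma+K\sigma^2$.

By (4.2), $(1-\beta)\|\Delta\lambda\|\le K\sigma$. So the second is at most $Kc\sigma+K(z+\sigma)\sigma$.

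The third is at most $2\kappa z\sigma+\kappa^2\sigma^2$ by IA.4. The fourth is at most $K\sigma^2$ by (4.8).

From (4.5), $w+\min\{\chi_k,\delta^{\mathsf t}\}\le K\sqrt{pred}$. Since $\rho_k\ge1$, a rejected step satisfies
$$
(1-\eta_1)\,pred<K\sigma\sqrt{pred}+K\rho_k\sigma^2\le\tfrac12(1-\eta_1)\,pred+K\rho_k\sigma^2 .
$$
This proves (4.7). ∎

**LEMMA 4.4.** *For all $k$ we have $\delta_k\ge\gamma c_k$, $\delta_k^{\mathsf t}\ge\gamma\delta_k$, and $\rho_k\le K$. The penalty parameter is increased only finitely often.*

*Proof.* Suppose that step $k$ is rejected. By (4.5) and (4.7), $\rho_kN\le K\rho_k\sigma^2$, and $\rho_k$ cancels. With IA.1 and $0<\sigma\le\delta$ we obtain $c\min\{c,\sigma\}\le K\sigma^2$, and hence $c\le K\sigma$. Therefore
$$\delta_{k+1}=\alpha_1\sigma_k\ge\gamma c_k=\gamma c_{k+1}.$$
The initial radius and every radius following an accepted step are at least $\delta_{min}$, and $\{c_k\}$ is bounded. So $\delta_k\ge\gamma c_k$ for all $k$. It follows that $\delta_k^{\mathsf t}\ge\gamma\delta_k$ and $N_k\ge\gamma c_k^2$.

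By (4.2), $\beta\|\Delta\lambda\|\le Kz$. Together with $\|\mu\|\le Kc$, Young's inequality, and (4.6), this gives
$$
2h\le K(zc+c^2)\le\nu(1-\omega^2)z^2+Kc^2\le\nu U+Kc^2 .
$$
Since $T\ge0$, we conclude that $G\le Kc^2\le KN$. Every new value assigned in Step 2.3 is therefore at most $K+\bar\rho$. Each increase is by at least $\bar\rho$, so there are finitely many. ∎

**LEMMA 4.5.** *For all $k$ we have $\delta_k\ge\gamma\pi_k$ and $pred_k\ge\gamma\pi_k^2$.*

*Proof.* If step $k$ is rejected, then (4.5), (4.7), and Lemma 4.4 give
$$w_k^2+\chi_k\min\{\chi_k,\sigma_k\}\le K\sigma_k^2 .$$
Hence $\chi_k+w_k\le K\sigma_k$. By (4.3), $\delta_{k+1}=\alpha_1\sigma_k\ge\gamma\pi_k=\gamma\pi_{k+1}$. All other radii are at least $\delta_{min}$, and $\{\pi_k\}$ is bounded. This proves the first estimate.

By Lemma 4.4 and (4.3), it follows that $\delta_k^{\mathsf t}\ge\gamma\chi_k$. Then (4.5) gives $pred_k\ge\gamma(w_k^2+\chi_k^2)$, and (4.3) completes the proof. ∎

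We can now prove the main result.

**THEOREM 4.1.** *Let A.1–A.3 and IA.1–IA.4 hold. Then $\{\rho_k\}$ is eventually constant and $\sum_{k\in\mathcal S}\pi_k^2\le K$. Either Algorithm 3.1 stops at a KKT pair, or*
$$
\lim_{k\to\infty}\Big(\|D(x_k,\nabla\ell_k)\nabla\ell_k\|+\|C_k\|\Big)=0 \tag{4.10}
$$
*and every limit point of $\{(x_k,\lambda_k)\}$ is a KKT pair. For $\epsilon\in(0,1)$, at most $K\epsilon^{-2}\log(2/\epsilon)$ iterations have $\pi_k>\epsilon$.*

*If IA.5 also holds, then the number of consecutive rejections is bounded and $\sum_k\pi_k^2\le K$. In this case at most $K\epsilon^{-2}$ iterations have $\pi_k>\epsilon$.*

*Proof.* The values $M_k=M(x_k,\lambda_k;\rho_{k-1})$ are bounded below by A.1 and A.3. They satisfy
$$
M_{k+1}=M_k+(\rho_k-\rho_{k-1})c_k^2-\begin{cases}ared_k&\text{if } k\in\mathcal S,\\0&\text{otherwise.}\end{cases}
$$
By Lemma 4.4, $\sum_k(\rho_k-\rho_{k-1})c_k^2\le K$. By Lemma 4.5, $ared_k\ge\gamma\pi_k^2$ for $k\in\mathcal S$. Summation gives $\sum_{k\in\mathcal S}\pi_k^2\le K$.

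During a run of consecutive rejections, $\pi_k$ has a fixed value $\pi>0$. The radius is reduced at least by the factor $\alpha_1$ each time and stays in $[\gamma\pi,\delta_{max}]$. So the run is finite, and it is followed by an accepted iteration with the same value $\pi$. If $\pi>\epsilon$, the length of the run is at most $K\log(2/\epsilon)$. This proves (4.10) and the first count. The statement on limit points follows from the continuity of $\pi(\cdot,\cdot)$.

Under IA.5, (4.1) and (4.3) give $\sigma_k\le K\pi_k$. After the first rejection of a run, the radius therefore lies in $[\gamma\pi,K\pi]$. Hence the runs have bounded length, and the remaining claims follow. ∎

In the setting of [17], the remark after (2.3) shows that (4.10) implies (1.3) with the lower limit replaced by a limit.

The additional term in the merit function does not obstruct accurate SQP steps.

**PROPOSITION 4.1.** *Let IA.5 hold and let the algorithm not stop. Suppose that*
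$$z_k^++\|r_k\|+\|J_ks_k^{\mathsf t}\|=o(\pi_k).$$
*Suppose also that $g_k=\nabla\ell_k+H_ks_k^{\mathsf n}$, that $H_k=\nabla^2_{xx}\ell_k$, and that $f$ and $C$ have uniformly continuous second derivatives on $\Omega$. Then all steps with large $k$ are accepted.*

*Proof.* We have $\sigma_k+\|\Delta\lambda_k\|\le K\pi_k\to0$, and the vector $e$ in (4.9) is $o(\pi_k)$. The first bracket in (4.9) is the remainder of the second–order Taylor expansion of $\ell(\cdot,\lambda_k)$. Thus each bracket is bounded above by $o(\pi_k^2)$, whereas $\rho_k\le K$ and $pred_k\ge\gamma\pi_k^2$. ∎

## 5. Convergence of the iterates

We use the gradient inequality of Łojasiewicz [20]; see also [1]. If $F$ is real analytic near $p_*$, then there are $\theta\in[\frac12,1)$ and $K>0$ such that
$$
|F(p)-F(p_*)|^\theta\le K\|\nabla F(p)\|\quad\text{for all } p \text{ near } p_*. \tag{5.1}
$$
The merit function need not be analytic. We therefore apply (5.1) to the Lagrangian, after the classical substitution of squared slack variables. In this section the constants may also depend on the limit point.

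**LEMMA 5.1.** *Let $(x_*,\lambda_*)$ be a KKT pair, and let $\mathcal F$ be the set of indices with $a_i<(x_*)_i<b_i$. Assume one of the following.*

*(a) The functions $f$ and $C$ are real analytic near $x_*$.*

*(b) They are twice continuously differentiable near $x_*$, $(\nabla\ell(x_*,\lambda_*))_i\ne0$ for $i\notin\mathcal F$, and the Hessian of $\ell$ with respect to $(x_{\mathcal F},\lambda)$ is nonsingular at $(x_*,\lambda_*)$.*

*Then there is $\theta\in[\frac12,1)$, with $\theta=\frac12$ in case (b), such that*
$$
|\ell(x,\lambda)-f(x_*)|^\theta\le K\pi(x,\lambda) \tag{5.2}
$$
*for all $(x,\lambda)$ near $(x_*,\lambda_*)$ with $x\in\mathcal B$.*

*Proof.* Define $x(t)$ componentwise. Put $x_i(t)=a_i+t_i^2$ if $(x_*)_i=a_i$, put $x_i(t)=b_i-t_i^2$ if $(x_*)_i=b_i$, and put $x_i(t)=(x_*)_i+t_i$ if $i\in\mathcal F$. Every $x\in\mathcal B$ near $x_*$ equals $x(t)$ for some small $t$. Let $F(t,\lambda)=\ell(x(t),\lambda)$.

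For small $t$, we have $S(x(t))_{ii}=t_i^2$ if $i\notin\mathcal F$, and $S(x(t))_{ii}\ge\gamma$ if $i\in\mathcal F$. Hence $\|\nabla_tF\|\le K\|S^{1/2}\nabla\ell\|$. Since $\nabla_\lambda F=C$, (2.1) gives $\|\nabla F\|\le K\pi$. In case (a), (5.2) now follows from (5.1).

In case (b), $\nabla F(0,\lambda_*)=0$ and $\nabla^2F(0,\lambda_*)$ is block diagonal. Its blocks are the Hessian named in (b) and the numbers $\pm2(\nabla\ell(x_*,\lambda_*))_i$ for $i\notin\mathcal F$. It is thus nonsingular, and locally
$$|F(t,\lambda)-F(0,\lambda_*)|\le K\|(t,\lambda-\lambda_*)\|^2\le K\|\nabla F(t,\lambda)\|^2 .$$
This gives (5.2) with $\theta=\frac12$. ∎

**THEOREM 5.1.** *Let A.1–A.3 and IA.1–IA.5 hold, and let the algorithm not stop. Suppose that $p_k=(x_k,\lambda_k)$ has a limit point $p_*=(x_*,\lambda_*)$ at which (a) or (b) of Lemma 5.1 holds. Then $\sum_k\|p_{k+1}-p_k\|<\infty$, and $p_k$ converges to the KKT pair $p_*$. The convergence is R–linear if $\theta=\frac12$. Otherwise*
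$$\|p_k-p_*\|=\mathcal O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

Since the multipliers are bounded, $\{p_k\}$ has a limit point whenever $\{x_k\}$ does.

*Proof.* By Theorem 4.1, $p_*$ is a KKT pair. Discard the rejected iterations and those before $\rho_k$ reaches its final value $\rho$. Number the remaining ones by $j$. The runs of rejections have bounded length, so it suffices to prove the claims for this sequence.

Let $E_j=M(x_j,\lambda_j;\rho)-f(x_*)$. By (2.2), $0\le M(x_j,\lambda_j;\rho)-\ell_j\le K\pi_j^2$. Hence $E_j\to0$ along a subsequence. Lemmas 4.1 and 4.5 and IA.5 give
$$
E_j-E_{j+1}\ge\gamma\pi_j^2>0,\qquad\|p_{j+1}-p_j\|\le K\pi_j. \tag{5.3}
$$
So $E_j$ is positive and decreases to zero.

Let $\mathcal U$ be a ball around $p_*$ on which (5.2) holds. If $p_j\in\mathcal U$, then $E_j^\theta\le K\pi_j+K\pi_j^{2\theta}\le K\pi_j$. By concavity and (5.3),
$$
E_j^{1-\theta}-E_{j+1}^{1-\theta}\ge(1-\theta)E_j^{-\theta}(E_j-E_{j+1})\ge\gamma_*\|p_{j+1}-p_j\| \tag{5.4}
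$$
with a fixed $\gamma_*>0$. Choose $j_0$ such that $\|p_{j_0}-p_*\|+E_{j_0}^{1-\theta}/\gamma_*$ is less than the radius of $\mathcal U$. Summing (5.4) shows by induction that $p_j\in\mathcal U$ for all $j\ge j_0$. The sequence therefore has finite length and converges to $p_*$, with
$$\|p_j-p_*\|\le E_j^{1-\theta}/\gamma_*\quad\text{for } j\ge j_0 .$$

For $j\ge j_0$ we also have $E_j-E_{j+1}\ge\gamma E_j^{2\theta}$. If $\theta=\frac12$, then $E_j$ decreases geometrically. If $\theta>\frac12$, convexity gives
$$E_{j+1}^{1-2\theta}-E_j^{1-2\theta}\ge(2\theta-1)E_j^{-2\theta}(E_j-E_{j+1})\ge\gamma,$$
so $E_j=\mathcal O(j^{-1/(2\theta-1)})$. The rates follow. ∎

## 6. Computation of the steps and the multipliers

We now verify IA.1–IA.5 for concrete procedures. We assume A.1, A.2, and the boundedness of $\{H_k\}$. Each condition becomes weaker as $\kappa$ grows, so the conditions may be verified with separate constants.

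### 6.1. The quasi–normal component

As in [17, Section 6.2], we scale an approximate solution. If $c_k=0$, take $\mu_k=0$. Otherwise compute $\hat\mu$ with $\|C_k+A_k\hat\mu\|\le\omega c_k$ and set
$$
\mu_k=\xi\hat\mu,\qquad\xi=\min\Big\{1,\ \frac{\delta_k}{\|\hat\mu\|},\ \frac1{2\|Y_k\hat\mu\|_\infty}\Big\}.
$$
Then $\|r_k\|\le(1-\xi(1-\omega))c_k$, so $N_k\ge(1-\omega)\xi c_k^2$. Since $\|\hat\mu\|\le Kc_k\le K$, we have $\xi c_k\ge\gamma\min\{c_k,\delta_k\}$. This proves IA.1. Moreover,
$$
|(s_k^{\mathsf n})_i|\le\tfrac12S(x_k)_{ii}. \tag{6.1}
$$

### 6.2. The tangential component

The vector $g_k=\nabla\ell_k+H_ks_k^{\mathsf n}$ satisfies IA.2, and it still does so after an error of size $\mathcal O(w_k)$. Any sequence $\{g_k\}$ satisfying IA.2 is bounded when the multipliers are bounded.

If $\chi_k=0$, take $s_k^{\mathsf t}=0$ and $\tau_k=0$. Otherwise let $D=D(x_k,g_k)$ and $d=-D^2g_k$, and define the Cauchy step
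$$
s_k^{\mathsf t}=td,\qquad t=\min\Big\{\frac{\delta_k^{\mathsf t}}{\chi_k},\ \frac1{4\|g_k\|_\infty},\ \frac{\chi_k^2}{\chi_k^2+|d^TH_kd|}\Big\}. \tag{6.2}
$$
Each component of $td$ covers at most a quarter of the distance to the bound it approaches. With (6.1), this gives $a<x_k+s_k<b$.

Put $\tau_k=\|D^{-1}s_k^{\mathsf t}\|=t\chi_k$. Then $\|s_k^{\mathsf t}\|\le\tau_k\le\min\{\chi_k,\delta_k^{\mathsf t}\}$. Since $|d^TH_kd|\le\|H_k\|\chi_k^2$,
$$
T_k=t\chi_k^2-\tfrac12t^2d^TH_kd\ge\tfrac12t\chi_k^2\ge\gamma\chi_k\min\{\chi_k,\delta_k^{\mathsf t}\}.
$$
Thus IA.3 and IA.5 hold.

Any other step may be used if it respects the bounds and the trust region and attains a fixed fraction of this decrease. To enforce IA.5, replace the radius by $\min\{\delta_k^{\mathsf t},\kappa(\chi_k+w_k)\}$ for any chosen $\kappa\ge1$. The step (6.2) remains admissible.

For Choice I, one may take $g_k=(0,g_u)$ and $H_k=\operatorname{diag}(0,\widehat H_k)$, where $\widehat H_k$ approximates the reduced Hessian. Condition IA.2 holds for $g_u=\nabla_u\ell_k$, which needs no solve. By (2.3), it also holds for the computed reduced gradient of [17] with an error $\mathcal O(c_k)$.

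In this case $T_k$ depends only on the control part $s_u$ of $s_k^{\mathsf t}$, which can be computed by conjugate gradients as in [17]. The state part only has to satisfy $\|s_y\|\le K\|s_u\|$. Every approximate solution of $C_ys_y=-C_us_u$ with relative residual at most one qualifies, including $s_y=0$.

### 6.3. The Lagrange multiplier estimates

Apply the solver to $Z(x_k+s_k,\lambda)=0$. Start from $\lambda_k$ or from $0$, whichever has the smaller residual. Let $\omega_k\le\omega$ be the ratio of the final to the initial residual, with $\omega_k=0$ if both vanish.

Then $z_k^+\le\|Z(x_k+s_k,0)\|$. Hence $\|\lambda_k^+\|\le2\|A^{-1}\|\,\|R^T\nabla f\|$, where the right side is evaluated at $x_k+s_k$. So the multipliers are bounded. By (4.4),
$$z_k^+\le\omega_k\|Z(x_k+s_k,\lambda_k)\|\le\omega_kz_k+K\sigma_k,$$
which is IA.4.

If $z_k\le\kappa c_k$, which is the adjoint tolerance in (1.2), the solve may be skipped. In that case take $\lambda_k^+=\lambda_k$ and $\omega_k=1$.

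The next example shows that this use of a relative tolerance is not safe with the merit function of [17].

**EXAMPLE 6.1.** Let $\omega\in(0,1)$ and $P=1/\omega$. Consider, without bounds,
$$
f=u_1+Pu_2(y-u_1),\qquad C=y-u_1 .
$$
With Choice I, $Z=Pu_2+\lambda$. At feasible points, $\nabla_u\ell=(1-Z,0)$. Set
$$
\epsilon_k=2^{-k-1},\qquad x_k=(2\epsilon_k,2\epsilon_k,(-1)^k),\qquad\lambda_k=1-\epsilon_k-(-1)^kP,
$$
with $H_k=0$ and $\delta_k=3$. The iterates are feasible and bounded, and the computed reduced gradient is $\nabla_u\ell_k=(\epsilon_k,0)$.

The step $x_{k+1}-x_k$ lies in the trust region and in the null space of $J$. Its predicted and actual decreases in the sense of [17] both equal $\epsilon_k\ge\epsilon_k^2$. It therefore satisfies the Cauchy decrease condition and is accepted. Both possible initial adjoint residuals at $x_{k+1}$ have modulus at least $P$, and the final residual is less than one. So (1.4) holds. Nevertheless, $W_k^T\nabla f_k=(1,0)$ for every $k$, and (1.3) fails.

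### 6.4. Total work

Consider a linear system with matrix $A$ and current residual $v\ne0$. One steepest descent step with exact line search on the least squares functional reduces $\|v\|^2$ to
$$
\|v\|^2-\frac{\|A^Tv\|^4}{\|AA^Tv\|^2}\le\Big(1-\frac1{\|A\|^2\|A^{-1}\|^2}\Big)\|v\|^2 .
$$
The same bound holds for systems with $A^T$. Under A.1 and A.2, a single such step thus satisfies (1.4) with a uniform $\omega<1$, whose value need not be known.

**COROLLARY 6.1.** *Use Choice I or II. Let A.1 and A.2 hold and let $\{H_k\}$ be bounded. Implement Algorithm 3.1 by Sections 6.1–6.3, with $g_k=\nabla\ell_k+H_ks_k^{\mathsf n}$, the step (6.2), and one steepest descent step per linear system. Then a pair with $\pi_k\le\epsilon$ is found after $\mathcal O(\epsilon^{-2})$ evaluations of $f$, $C$, $\nabla f$ and products with $J$, $J^T$, $H_k$.*

*Suppose further that the bounds and Lipschitz constants in A.1 and A.2 are valid on the intersections of $\mathcal B$ with balls of a fixed radius around the iterates. Let $\epsilon$ be sufficiently small and $0<\epsilon'\le\epsilon$. Then $\mathcal O(\log(1/\epsilon'))$ more such operations give a point $x$ with*
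$$a<x<b,\qquad \|C(x)\|\le\epsilon',\qquad\chi\big(x,\nabla\ell(x,\lambda_k)\big)\le K\epsilon .$$

*Proof.* Conditions A.3 and IA.1–IA.5 hold, and each iteration uses a bounded number of the listed operations. Theorem 4.1 gives the first claim.

For the second, start from $x^0=x_k$ and set $x^{j+1}=x^j+R(x^j)\mu^j$, where $\mu^j$ solves the linearized state equation at $x^j$ with accuracy (1.4). With $c^j=\|C(x^j)\|$, we have
$$
\|\mu^j\|\le Kc^j,\qquad c^{j+1}\le\omega c^j+K(c^j)^2,\qquad|x_i^{j+1}-x_i^j|\le Kc^jS(x^j)_{ii}.
$$
For small $\epsilon$, induction shows that $a<x^j<b$, $c^j\le(\frac{1+\omega}2)^j\epsilon$, and $\|x^j-x_k\|\le K\epsilon$.

Each of the numbers $\min\{1,x_i-a_i\}$ and $\min\{1,b_i-x_i\}$ grows in total by at most the factor $\prod_j(1+Kc^j)\le2$. Hence $\chi(x^j,g)\le\sqrt2\,\chi(x_k,g)$ for every $g$. By (2.1),
$$\chi\big(x^j,\nabla\ell(x^j,\lambda_k)\big)\le\sqrt2\,\epsilon+K\|x^j-x_k\|\le K\epsilon .$$
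It remains to stop when $c^j\le\epsilon'$. ∎

## 7. Conclusions and future work

With the adjoint residual in the merit function, TRIP SQP algorithms converge with linear solves of any fixed relative accuracy below one. Under A.1–A.3 and IA.1–IA.4, the whole sequence of KKT residuals tends to zero, also with bounds on the states and a singular state Jacobian. The step bound IA.5 adds the complexity $\mathcal O(\epsilon^{-2})$ and, for analytic data and bounded iterates, convergence to a single KKT pair.

Some restrictions remain. Assumption A.2 is needed at infeasible iterates too, and the Hessian approximations must be bounded. The residuals $r_k$ and $Z$ are assumed to be evaluated exactly, although the linear systems are solved only roughly. The constants deteriorate as $\omega$ approaches one, and we have not tested the algorithms numerically. How best to divide the work between the linear solvers and the outer iteration is left open.
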